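# The Price of Pairwise Data: Sharp Rates for Preference Fine-tuning via Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2024) bound the regret of reinforcement learning from human feedback (RLHF) when the preference data cover a whole KL ball of policies. Their bound decays as $n^{-1/2}$ and grows exponentially with the reward bound $R$. Later work weakened the coverage condition and improved the rate, but either kept the exponential or treated $R$ as a constant. We determine the minimax regret up to absolute constants. For $N$ candidate rewards, KL coefficient $\beta\le1$, and an optimal policy whose density ratio is at most $C$, it is

$$\min\Big\{\frac{K\log N}{\beta n},\sqrt{\frac{K\log N}{n}}\Big\}+\max\{1,2R-\log C\}\frac{K\log N}{n},\qquad K=C\min\{C,e^{2R}\},$$

provided $3\le C\le e^{(2R-1)/\beta}$ and $n\ge K\log N$. The exponential can therefore be replaced by a second factor of $C$, and this trade cannot be improved. The rate is attained without pessimism, by capping the density ratio of the RLHF policy. The cap can be computed from unlabeled samples. Without it, RLHF can fail even at $C=1$, as Song et al. conjectured. We also show that, under average coverage, the best rate with polynomial dependence on $R$ is $n^{-1/3}$.

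## 1 Introduction

Preference fine-tuning starts from a reference model and a fixed set of comparisons between its responses. RLHF fits a reward model to the comparisons and optimizes it with a KL penalty (Christiano et al., 2017; Ouyang et al., 2022). Direct Preference Optimization (DPO) fits the policy directly (Rafailov et al., 2023). Song et al. (2024) distinguish the two by the coverage they require: their analysis of DPO needs every policy to be covered, while their analysis of RLHF needs only a KL ball around the reference model.

Their RLHF guarantee and its main successors are summarized below. Here $\epsilon_n=\log N/n$, and constants and logarithms are omitted. The coverage coefficients are discussed in Sections 2, 4 and 6.

| Result | Coverage | Regret bound |
|---|---|---|
| Song et al. (2024), Theorem 4.2 | KL ball | $C_{\sf kl}\,e^{2R}\sqrt{\epsilon_n}$ |
| Huang et al. (2024), unregularized reward | one policy, on average | $e^{O(R)}\sqrt{\bar C\epsilon_n}$ |
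| Zhao et al. (2025), constant $R$ | one policy, class-dependent | $D^2_{\pi^*}\epsilon_n/\beta$ |
| **Theorem 4.1**, simplified | one policy | $C\min\{C,e^{2R}\}(1/\beta+R)\,\epsilon_n$ |
| **Theorem 6.1** | one policy, on average | $R\,\bar C^{2/3}\epsilon_n^{1/3}$ |

The exponential arises because comparing two responses of very different quality says little about the size of their reward gap. This is a real obstacle to estimating rewards, but a good policy does not need every gap to be estimated. We therefore ask:

> *How many offline comparisons does preference fine-tuning require when only the optimal policy is covered? Must that number be exponential in the reward range?*

Our contributions are as follows.

- **A fast rate with no exponential.** We cap the density ratio of the RLHF policy at $2C$. The resulting policy competes at rate $1/n$ with every policy of density ratio at most $C$ (Theorem 4.1). The theorem needs only accurate preference probabilities on the data distribution. It also sharpens the bound of Song et al. for uncapped RLHF, and it applies to the implicit reward of DPO.

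- **A matching lower bound.** The dependence on $n,N,C,R$ and $\beta$ is optimal up to an absolute constant (Theorem 4.2). In particular, comparisons cost $C^2$ when $C\le e^{2R}$, whereas the known rates for observed rewards are linear in $C$. The hard instances have global coverage $C$, so global and single-policy coverage lead to the same minimax rate.

- **The role of the cap.** Uncapped RLHF can fail for exponentially large $n$ even when the reference model is optimal (Proposition 4.1). A simple sampler implements the cap with unlabeled generations (Theorem 5.1).

- **The limits of removing the exponential.** Under average coverage, the optimal rate with polynomial dependence on $R$ is $n^{-1/3}$ (Theorem 6.1). For every fixed $\beta>1$, the coefficient of $1/n$ must be exponential in $R$ (Proposition 6.1).

## 2 Related Work

**Single-policy coverage.** Zhan et al. (2023) obtain single-policy guarantees for preference data through pessimism, and Huang et al. (2024) obtain them through $\chi^2$ regularization. Both rates are $n^{-1/2}$ and carry the inverse slope of the link function, which is exponential in $R$. Huang et al. also show that KL regularization does not prevent overoptimization of the unregularized reward. Liu (2026, Theorem 16) shows that the KL-regularized plug-in policy can fail under constant single-policy coverage when rewards are observed. Our Proposition 4.1 is an elementary counterpart for comparisons. Its rare-action mechanism is that of Rashidinejad et al. (2021).

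**Fast rates.** Zhao et al. (2024) show that the curvature of the KL penalty yields $1/n$ rates under all-policy coverage. Wu et al. (2025) obtain such rates for the greedy policy, with a factor exponential in $R/\beta$.

The closest result to ours is that of Zhao et al. (2025), who treat rewards in $[0,1]$ and extend their analysis to comparisons. Their upper bound uses a class-dependent coefficient $D^2_{\pi^*}$, and their lower bound uses the density ratio. They note that neither quantity controls the other. For constant $R$, our theorems give matching bounds for comparisons in terms of the density ratio alone.

For observed rewards, Ji et al. (2026) settle the tabular bandit case, including the transition from $n^{-1/2}$ to $1/(\beta n)$. Hao et al. (2026) and Liu (2026) treat tabular MDPs. Kim et al. (2026) prove an offline preference lower bound that is linear in a feature coverage coefficient.

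**Saturation of the link.** Using the local slope of the sigmoid in place of its worst-case slope is an established idea in logistic bandits (Faury et al., 2020). Chen et al. (2025) avoid the exponential in RLHF by collecting new comparisons adaptively. Zhang et al. (2026) address saturation in dueling bandits with general function classes. In our setting the learner has no control over the comparisons.

**Controlling density ratios.** Bounded and clipped ratios are familiar tools in RL (Zhan et al., 2022; Amortila et al., 2024). Huang et al. (2025) implement a $\chi^2$-regularized policy at inference time from reference samples. Sriraman and Block (2026) analyze top-quantile selection, which is the $\beta\to0$ limit of our policy, through win rates and a pairwise ranking error. We do not claim the idea of a cap as new. What is new, to our knowledge, is the regret bound for it, the pairing argument that proves the bound, and the lower bounds of Theorems 4.2 and 6.1.

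## 3 Preliminaries

We use the model of Song et al. (2024). The prompt and response spaces are finite. The dataset consists of $n$ independent comparisons. In each, $x\sim\rho$, the responses $y,y'\sim\pi_{\sf ref}(\cdot\mid x)$ are independent, and $y$ wins with probability $\sigma(r^*(x,y)-r^*(x,y'))$, where $\sigma(t)=1/(1+e^{-t})$.

**Assumption 3.1 (Bounded reward).** $\|r^*\|_\infty\le R$, where $R\ge1$.

This assumption is in force throughout. The objective is

$$J(\pi)=\mathbb E_{x\sim\rho}\Big[\mathbb E_{y\sim\pi(\cdot\mid x)}r^*(x,y)-\beta\,\mathsf{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\sf ref}(\cdot\mid x)\big)\Big].$$

Unless stated otherwise, $0<\beta\le1$. The experiments of Song et al., for example, use $\beta=0.05$. For a reward $r$, write $\pi_r\propto\pi_{\sf ref}\,e^{r/\beta}$. The optimal policy is $\pi^*=\pi_{r^*}$, and the regret of $\pi$ is

$$J(\pi^*)-J(\pi)=\beta\,\mathbb E_x\mathsf{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^*(\cdot\mid x)\big).\tag{1}$$

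The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Preference error.** Let

$$h^2(a,b)=\big(\sqrt{\sigma(a)}-\sqrt{\sigma(b)}\big)^2+\big(\sqrt{\sigma(-a)}-\sqrt{\sigma(-b)}\big)^2.$$

We measure a reward model by the squared Hellinger error of its predictions on the data distribution:

$$\varepsilon(\hat r)=\mathbb E_{x,y,y'}\,h^2\big(r^*(x,y)-r^*(x,y'),\ \hat r(x,y)-\hat r(x,y')\big).$$

By Lemma A.1, $\varepsilon(\hat r)\le\frac18\mathbb E_{x,y}(\hat r-r^*)^2$. A bound on $\varepsilon(\hat r)$ is thus weaker than the reward learning assumption of Song et al.

**Reward learning.** Statements involving the sample size use the following assumption.

**Assumption 3.2 (Realizability).** The learner knows a class $\mathcal R\ni r^*$ of at most $N$ rewards, each bounded by $R$, where $N\ge2$.

Put $\epsilon_n=\log N/n$. By Lemma A.2, the maximum likelihood estimate (MLE) $\hat r$ over $\mathcal R$ satisfies

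$$\mathbb E\,\varepsilon(\hat r)\le5\epsilon_n,\qquad\Pr\big[\varepsilon(\hat r)>2\log(N/\delta)/n\big]\le\delta.\tag{2}$$

Neither bound involves $R$. RLHF returns $\pi_{\sf rlhf}=\pi_{\hat r}$.

## 4 Single-Policy Coverage Determines the Minimax Rate

Define

$$C(\pi)=\max_{x,y:\,\rho(x)>0}\frac{\pi(y\mid x)}{\pi_{\sf ref}(y\mid x)},\qquad\text{with }0/0=0.$$

Song et al. use the supremum $C_{\sf glo}$ of $C(\pi)$ over all policies. They also use its supremum $C_{\sf kl}$ over policies whose average KL divergence to $\pi_{\sf ref}$ is at most $2R/\beta$. That ball contains $\pi_r$ whenever $\|r\|_\infty\le R$, because then $C(\pi_r)\le e^{2R/\beta}$. We work with a weaker condition.

**Assumption 4.1 (Single-policy coverage).** $C^*:=C(\pi^*)\le C$.

A second coefficient will take the place of the exponential. Let $C_{\sf bt}$ be the coverage of the policy proportional to $\pi_{\sf ref}\,e^{r^*}$:

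$$\frac1{C_{\sf bt}}=\min_{x:\,\rho(x)>0}\ \mathbb E_{y\sim\pi_{\sf ref}(\cdot\mid x)}\exp\Big(r^*(x,y)-\max_{y'}r^*(x,y')\Big).$$

The maximum is over the support of $\pi_{\sf ref}(\cdot\mid x)$. Within a factor of two, this expectation is the probability that a reference response beats the best response. The same formula with the exponent divided by $\beta$ gives $1/C^*$. Since $\beta\le1$,

$$C_{\sf bt}\le\min\{C^*,e^{2R}\}.\tag{3}$$

### 4.1 Single-Policy Coverage Is Not Sufficient for RLHF

We first confirm the conjecture that Song et al. state after their Theorem 4.2.

**Proposition 4.1.** *Let $2\le n\le\frac12e^{2R/\beta}$. There is an instance with $N=2$ and $C^*=1$ on which, with probability at least $1/6$,*

$$J(\pi^*)-J(\pi_{\sf rlhf})\ge\tfrac\beta2\log(n/4).$$

**Proof.** Take one prompt and two responses. Let $\pi_{\sf ref}(y_2)=z\le1/2$ solve $2z(1-z)=1/n$, so that $1/(2n)\le z\le1/n$. The class contains $r^*\equiv0$ and $r_1=(-R,R)$. Thus $\pi^*=\pi_{\sf ref}$.

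With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one comparison has distinct responses and $y_2$ wins it. On this event $r_1$ is the unique MLE. Since $ze^{2R/\beta}\ge1$, we have $\pi_{\sf rlhf}(y_2)\ge1/2$. By (1), the regret is at least $\beta(\frac12\log n-\log2)$. ∎

At the largest admissible $n$, this regret is $R-O(\beta)$.

### 4.2 Single-Policy Coverage Is Sufficient with a Cap

Given a reward model $\hat r$ and $C\ge1$, define the *capped policy*

$$\hat\pi_C(y\mid x)=\pi_{\sf ref}(y\mid x)\,\min\Big\{2C,\ \exp\frac{\hat r(x,y)-b(x)}{\beta}\Big\},\tag{4}$$

where $b(x)$ is the unique number that makes the probabilities sum to one. By the KKT conditions, $\hat\pi_C$ maximizes the RLHF objective for $\hat r$ subject to $\pi\le2C\pi_{\sf ref}$.

**Theorem 4.1 (Upper bound).** *Let $C\ge1$ and $\Lambda\ge\min\{C,C_{\sf bt}\}$. Set*

$$K=C\Lambda,\qquad L=\max\{1,2R-\log\Lambda\},\qquad\Psi(\varepsilon)=\min\Big\{\frac{K\varepsilon}\beta,\sqrt{K\varepsilon}\Big\}+LK\varepsilon.$$

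*For every $\hat r$ with $\|\hat r\|_\infty\le R$ and every policy $\pi$ with $C(\pi)\le C$,*

$$J(\pi)-J(\hat\pi_C)\lesssim\Psi\big(\varepsilon(\hat r)\big).$$

*For an arbitrary real-valued $\hat r$, the same bound holds with $L$ replaced by $R+\beta\log C$.*

The choice $\Lambda=\min\{C,e^{2R}\}$ is always allowed, and the policy does not depend on $\Lambda$. The theorem does not require $\pi^*$ to be covered. If Assumption 4.1 holds and $\hat r$ is the MLE, then (2) and the concavity of $\Psi$ give expected regret $\lesssim\Psi(\epsilon_n)$.

**Proof sketch.** Turning $\hat\pi_C$ into $\pi$ moves probability between pairs of responses. A response that receives probability lies below the cap, so a move is profitable only if $\hat r$ misjudges the pair.

Suppose the interval between the true and estimated reward gaps lies at distance $d$ from zero. A comparison then detects the error with weight about $e^{-d}$. In the same situation, one of the two density ratios involved is $O(Ce^{-d/\beta})$. For $\beta\le1$ this decay pays for the lost information.

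The curvature of KL gives the fast rate. Routing the moves through responses that can compete with the best one improves $C^2$ to $C\min\{C,C_{\sf bt}\}$. Appendix B.1 contains the full proof.

The theorem also applies to existing algorithms, and it adapts to unknown coverage.

**Corollary 4.1.** *Take $\Lambda=\min\{C^*,e^{2R}\}$.*

1. *Uncapped RLHF satisfies the bound of Theorem 4.1 with $C=C_{\sf kl}$. In particular,*
$$\mathbb E\big[J(\pi^*)-J(\pi_{\sf rlhf})\big]\lesssim C_{\sf kl}\min\{C^*,e^{2R}\}\,(1/\beta+R)\,\epsilon_n.$$
2. *Let $\pi_{\sf dpo}$ be positive on the support of $\pi_{\sf ref}$, and put $\hat r=\beta\log(\pi_{\sf dpo}/\pi_{\sf ref})$ there. Under Assumption 4.1, $\hat\pi_C$ has regret $\lesssim\Psi(\varepsilon(\hat r))$ with $L=R+\beta\log C$. This holds even if $J(\pi_{\sf dpo})=-\infty$.*
3. *Among the rewards in $\mathcal R$ whose total log-likelihood is within $2\log(N/\delta)$ of the maximum, let $\tilde r$ minimize $C(\pi_r)$. With probability at least $1-\delta$, the regret of $\pi_{\tilde r}$ is $\lesssim\Psi(\log(N/\delta)/n)$ with $C=C^*$.*

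**Proof.** The choice of $\Lambda$ is allowed by (3). In part 1 the cap is inactive, so $\hat\pi_C=\pi_{\sf rlhf}$. Part 2 is the last statement of Theorem 4.1. For part 3, on the event of Lemma A.2, $r^*$ is a candidate and every candidate has error at most $4\log(N/\delta)/n$. Hence $C(\pi_{\tilde r})\le C^*$, and the cap $2C^*$ is inactive. ∎

### 4.3 No Learner Has a Better Rate

In this subsection and in Section 5, take $\Lambda=\min\{C,e^{2R}\}$. Then

$$K=C\min\{C,e^{2R}\},\qquad L=\max\{1,2R-\log C\}.$$

**Theorem 4.2 (Lower bound).** *Let $3\le C\le e^{(2R-1)/\beta}$, $N\ge2$ and $n\ge K\log N$. There are $\rho$ and $\pi_{\sf ref}$ with $C_{\sf glo}\le C$, and a class $\mathcal R$ as in Assumption 3.2, such that every learner $\hat\pi$ satisfies*

$$\max_{r^*\in\mathcal R}\ \mathbb E\big[J(\pi^*)-J(\hat\pi)\big]\gtrsim\Psi(\epsilon_n).$$

*The learner may be randomized and may know $\rho$, $\pi_{\sf ref}$ and $\mathcal R$.*

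**Proof sketch.** Each hard prompt has two good responses of reference probability $1/C$ and one poor response. The learner must decide which good response is better. The two meet with probability $2/C^2$. A good response meets the poor one with probability of order $1/C$, but the information in that comparison is discounted by about $e^{-2R}$. The information per sample is therefore of order $1/K$. A small gap on all prompts gives the first term of $\Psi$, and a gap of size $L$ on rare prompts gives the second. Appendix B.2 contains the full proof.

**Corollary 4.2 (Minimax rate).** *In the parameter range of Theorem 4.2, the minimax expected regret under Assumptions 3.1, 3.2 and 4.1 is $\asymp\Psi(\epsilon_n)$. The rate is unchanged if Assumption 4.1 is strengthened to $C_{\sf kl}\le C$ or to $C_{\sf glo}\le C$.*

**Proof.** Combine Theorems 4.1 and 4.2 with $C^*\le C_{\sf kl}\le C_{\sf glo}$. ∎

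The three coverage conditions thus separate algorithms, as Song et al. and Proposition 4.1 show, but they have the same statistical difficulty. Some upper limit on $C$ is needed in the corollary, because $C^*\le e^{2R/\beta}$ always holds.

## 5 Capped Reweighting: Reaching the Optimal Rate with Unlabeled Samples

Computing $b(x)$ in (4) requires a sum over all responses. Algorithm 1 replaces that sum by unlabeled generations. Song et al. similarly use unlabeled generations to enforce a KL constraint, and Huang et al. (2025) use them to estimate a normalizer.

> **Algorithm 1: Capped Reweighting**
>
> **Require:** prompt $x$, reward model $\hat r$, coverage level $C$, sample budget $M$.
>
> 1. Draw $y_1,\dots,y_M$ independently from $\pi_{\sf ref}(\cdot\mid x)$.
> 2. Find $b$ such that the weights $v_i=\min\{4C,e^{(\hat r(x,y_i)-b)/\beta}\}$ sum to $M$.
> 3. Return $y_i$ with probability $v_i/M$.

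**Theorem 5.1.** *Suppose Assumption 4.1 holds and $\|\hat r\|_\infty\le R$. The policy $\pi_{\sf alg}$ from which Algorithm 1 samples satisfies*

$$J(\pi^*)-J(\pi_{\sf alg})\lesssim\Psi\big(\varepsilon(\hat r)\big)+RC/M.$$

**Proof.** Fix $x$ and write $\mu=\pi_{\sf ref}(\cdot\mid x)$. Let $\mu_M$ be the empirical distribution of the draws, and let $J_M$ be the objective at $x$ with reference policy $\mu_M$. Given the draws, the algorithm samples from the capped policy $\nu_M$ for $\mu_M$ with parameter $2C$. Since $\mathbb E\mu_M=\mu$ and KL is jointly convex, the value of $\pi_{\sf alg}$ at $x$ is at least $\mathbb EJ_M(\nu_M)$.

Let $u=\pi^*/\mu$ and $Z=\mathbb E_{\mu_M}u$. Then $\mathbb EZ=1$ and $\operatorname{Var}Z\le C/M$. The function $r^*-\beta\log u$ is constant and equals the optimal value $J_x^*$ at $x$. Define a comparator $\pi_M$ in two cases:

- If $Z\ge1/2$, take $\pi_M=u\mu_M/Z$. Then $J_M(\pi_M)=J_x^*+\beta\log Z$.
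- If $Z<1/2$, which has probability at most $4C/M$, take $\pi_M=\mu_M$. Then $J_M(\pi_M)\ge J_x^*-2R$.

For $Z\ge1/2$ we have $\log Z\ge(Z-1)-(Z-1)^2$. Also $\mathbb E[(Z-1)\mathbf 1\{Z\ge1/2\}]\ge0$. Hence

$$\mathbb EJ_M(\pi_M)\ge J_x^*-(\beta+8R)C/M.$$

In both cases $\pi_M\le2C\mu_M$. Theorem 4.1, with reference $\mu_M$ and parameters $(2C,2\Lambda)$, gives $J_M(\pi_M)-J_M(\nu_M)\lesssim\Psi(H_M)$, where $H_M$ is the preference error under $\mu_M\otimes\mu_M$. Diagonal pairs have zero error, so $\mathbb EH_M$ is at most the error under $\mu\otimes\mu$. Average over the draws and over $x$, using the concavity of $\Psi$. ∎

## 6 Average Coverage and Large $\beta$: When Is the Exponential Needed?

### 6.1 Average Coverage

Huang et al. (2024) work with the smaller coefficient

$$\bar C(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi(\cdot\mid x)}\frac{\pi(y\mid x)}{\pi_{\sf ref}(y\mid x)}.$$

The capped policy removes the exponential under this condition too, at a slower rate that is unavoidable.

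**Theorem 6.1.**

1. *If $\|\hat r\|_\infty\le R$, then for every $C\ge1$ and every policy $\pi$,*
$$J(\pi)-J(\hat\pi_C)\lesssim R\,\bar C(\pi)/C+RC^2\varepsilon(\hat r).$$
*If $\bar C(\pi^*)\le\bar C$ and $n\ge\log N$, the MLE with $C=(\bar C/\epsilon_n)^{1/3}$ therefore has expected regret $\lesssim R\,\bar C^{2/3}\epsilon_n^{1/3}$.*
2. *Let $\bar C\ge3$ and $\bar C^2\le n/\log N\le e^{3R}/\bar C$. There is a problem satisfying Assumption 3.2, with $\bar C(\pi_r)\le\bar C$ for all $r\in\mathcal R$, on which every learner has worst-case expected regret $\gtrsim R\,\bar C^{2/3}\epsilon_n^{1/3}$.*

The proof is in Appendix B.3. Part 1 is uniform in $\beta$, and the average KL divergence of $\pi$ to $\pi_{\sf ref}$ is at most $\log\bar C(\pi)$. Taking $\beta$ small therefore gives the same rate for the unregularized reward. Part 2, with $n\asymp e^{3R}$, rules out every bound of the form $\mathrm{poly}(R,\bar C,\log N)\,n^{-a}$ with $a>1/3$.

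### 6.2 Strong Regularization

For $\beta>1$, the optimal policy puts appreciable weight on responses whose comparisons are saturated. The condition $\beta\le1$ in Theorem 4.1 is thus a true threshold.

**Proposition 6.1.** *Let $\beta\ge1$ and $K_\beta=C^2e^{2R(1-1/\beta)}$.*

1. *If $\|\hat r\|_\infty\le R$ and $C(\pi)\le C$, then $J(\pi)-J(\hat\pi_C)\lesssim RK_\beta\,\varepsilon(\hat r)$.*
2. *Let $2\le C\le e^{2R/\beta}$ and $n\ge Ce^{2R}\log N$. There is a problem satisfying Assumption 3.2 and $C_{\sf glo}\le C$ on which every learner has worst-case expected regret $\gtrsim K_\beta\epsilon_n/\beta$.*

The proof is in Appendix B.4.

## 7 Discussion

Our results leave several questions open.

- We measure coverage by density ratios. Class-dependent coefficients, such as those of Zhan et al. (2023) and Zhao et al. (2025), can be smaller on structured problems. Our bounds do not dominate theirs on every instance.
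- Both responses in a comparison come from $\pi_{\sf ref}$, and preferences follow the Bradley–Terry model. Other pairing schemes may have different rates.
- Algorithm 1 takes $C$ as an input. The adaptive rule in Corollary 4.1 searches a likelihood set and may be computationally hard.
- For $\beta>1$, our bounds differ by a factor $\beta R$. Under average coverage, they match only in the stated range of $n$.
- The work is theoretical, and we have not tested the cap on language models.

## A Auxiliary Lemmas

**Lemma A.1 (Information in one comparison).** *Let $D=|a-b|$, and let $d$ be the distance from $0$ to the interval with endpoints $a$ and $b$. Then $h(a,b)\le D/4$, and*

$$\tfrac1{54}e^{-d}\min\{1,D\}^2\le h^2(a,b)\le4e^{-d}\min\{1,D\}^2.$$

**Proof.** Let $\vartheta(t)=\arctan e^{t/2}$, so that $\sin^2\vartheta(t)=\sigma(t)$. With $\Theta=|\vartheta(a)-\vartheta(b)|\le\pi/2$, we have $h=2\sin(\Theta/2)\in[0.9\,\Theta,\Theta]$. Moreover,

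$$\tfrac14e^{-|t|/2}\le\vartheta'(t)=\frac1{4\cosh(t/2)}\le\min\big\{\tfrac14,\tfrac12e^{-|t|/2}\big\}.$$

Integration gives $\Theta\le D/4$ and $\Theta\le e^{-d/2}\min\{D/2,2\}$. For the lower bound, the interval contains a subinterval of length $\min\{1,D\}$ on which $|t|\le d+1$. Thus $\Theta\ge\frac14e^{-(d+1)/2}\min\{1,D\}$, and $16e/0.81<54$. ∎

The next lemma is the standard likelihood bound (see Zhang, 2006).

**Lemma A.2.** *Let $\mathsf{LL}(r)$ be the total log-likelihood of the labels. With probability at least $1-\delta$, every $r\in\mathcal R$ satisfies*

$$n\,\varepsilon(r)\le\mathsf{LL}(r^*)-\mathsf{LL}(r)+2\log(N/\delta).$$

*Consequently, (2) holds.*

**Proof.** By independence,

$$\mathbb E\exp\big(\tfrac12(\mathsf{LL}(r)-\mathsf{LL}(r^*))\big)=(1-\varepsilon(r)/2)^n\le e^{-n\varepsilon(r)/2}.$$

Apply Markov's inequality and a union bound. For the MLE, $\mathsf{LL}(r^*)\le\mathsf{LL}(\hat r)$, which gives the tail bound in (2). Integrating it gives $\mathbb E\varepsilon(\hat r)\le2(1+\log N)/n\le5\epsilon_n$. ∎

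Our lower bounds use Assouad's method (Tsybakov, 2009) in the following form.

**Lemma A.3.** *Fix a response distribution $\mu$ and two promptless rewards $r_+,r_-$ bounded by $R$. Let $\pi_\pm\propto\mu e^{r_\pm/\beta}$ and $B=\sum_y\sqrt{\pi_+(y)\pi_-(y)}$. Suppose that*

$$\mathbb E_{y,y'\sim\mu}\,h^2\big(r_+(y)-r_+(y'),\ r_-(y)-r_-(y')\big)\le\eta.$$

*Let $k=\lfloor\log_2N\rfloor$, and let $\lambda\in(0,1]$ satisfy $n\lambda\eta\le k/4$. Take $k$ prompts of probability $\lambda/k$, each with reward $r_+$ or $r_-$. Add one prompt of probability $1-\lambda$ with reward $0$, and use $\mu$ as the reference policy at every prompt. For any $\beta>0$, every learner has expected regret at least $\frac{\lambda\beta}2\log(1/B)$ on one of these $2^k$ rewards.*

**Proof.** For every response distribution $\pi$,

$$\mathsf{KL}(\pi\|\pi_+)+\mathsf{KL}(\pi\|\pi_-)=2\,\mathsf{KL}\big(\pi\,\|\,\sqrt{\pi_+\pi_-}/B\big)+2\log(1/B)\ge2\log(1/B).$$

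Consider two rewards that differ only at prompt $j$. The squared Hellinger distance between their dataset laws is at most $n\lambda\eta/k\le1/4$, so the total variation distance is at most $1/2$. The two laws therefore share mass at least $1/2$. By (1), the two expected regrets at prompt $j$ sum to at least $\beta\log(1/B)$. Average over all $2^k$ rewards, and sum over $j$ with weights $\lambda/k$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 4.1

Since $\Psi$ is concave, it suffices to prove the bound at each prompt and then average. Fix $x$ with $\rho(x)>0$, and work on the support of $\mu=\pi_{\sf ref}(\cdot\mid x)$. Expectations are over independent $y,y'\sim\mu$. A prime denotes evaluation at $y'$.

**Notation.** Put

$$r=r^*(x,\cdot),\quad s=\hat r(x,\cdot)-b(x),\quad u=\pi/\mu\le C,\quad v=\hat\pi_C/\mu=\min\{2C,e^{s/\beta}\}.$$

Let $G$ be the value of $\pi$ at $x$ minus that of $\hat\pi_C$. Write $h^2=h^2(r-r',s-s')$ and $H=\mathbb Eh^2$. Let $d$ be the distance from $0$ to the interval with endpoints $r-r'$ and $s-s'$. Define

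$$S=\{v=2C\},\qquad p=(u-v)_+,\qquad q=(v-u)_+,$$

$$V=\mathbb E\frac{(u-v)^2}{\max\{u,v\}}=\mathbb E\frac{p^2}u+\mathbb E\frac{q^2}v\le2,$$

$$\xi=r-s,\qquad f=r-\beta\log v,\qquad F=r-\beta\log\max\{v,u/5\}.$$

Three facts follow from the definitions.

- **(F1)** $\mathbb Ep=\mathbb Eq$ and $\mu(S)\le1/(2C)$. On $S$, $p=0$ and $q\ge C$.
- **(F2)** $F\le f$, with equality where $q>0$. Also $f\ge\xi$, with equality off $S$.
- **(F3)** Consequently, $F\le\xi$ where $p>0$, and $F\ge\xi$ where $q>0$.

**Step 1: Curvature.** We show that, for every $\beta>0$,

$$G\le\mathbb E[(u-v)F]-\tfrac\beta2V.\tag{5}$$

Let $\phi=u\log(u/v)-u+v$. Since $\mathbb Eu=\mathbb Ev$, we have $G=\mathbb E[(u-v)f-\beta\phi]$.

Where $v\ge u/5$, we have $f=F$, and Taylor's theorem gives $\phi\ge(u-v)^2/(2\max\{u,v\})$. Where $v<u/5$, we have $f-F=\beta\log(u/(5v))$, and

$$\phi-(u-v)\log\frac u{5v}=v\log\frac uv+(u-v)(\log5-1)\ge\frac{u-v}2\ge\frac{(u-v)^2}{2u}.$$

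Together the two cases give (5).

**Step 2: Pairing.** Fix a closed interval $I$ of length $\ell$, and let a bar denote projection onto $I$. Introduce the routing weights

$$w=\mathbf 1_{S^c}\max\big\{\min\{u,v\},\ Ce^{r-\max r}\big\},\qquad g=q+w,\qquad m=\mathbb Eg.$$

Then $w\le C$. Since $q+\min\{u,v\}=v$, we also have $g\le v+Ce^{r-\max r}\le3C$. By (F1),

$$m\ge\mathbb Ep+\mathbb E[\min\{u,v\}\mathbf 1_{S^c}]=\mathbb E[u\mathbf 1_{S^c}]\ge\tfrac12,$$

$$m\ge C\mu(S)+C\,\mathbb E[e^{r-\max r}\mathbf 1_{S^c}]\ge C/C_{\sf bt}.$$

Hence

$$C^2/m\le2K.\tag{6}$$

We claim that

$$m\,\mathbb E[(u-v)\bar F]=\mathbb E[p\,g'(\bar F-\bar f')]+\mathbb E[w\,q'(\bar f-\bar f')].\tag{7}$$

With $T=\mathbb Ep=\mathbb Eq$, independence shows that the right side equals

$$m\,\mathbb E[p\bar F]-T\,\mathbb E[(q+w)\bar f]+T\,\mathbb E[w\bar f]-\mathbb E[w]\,\mathbb E[q\bar f]=m\,\mathbb E[p\bar F]-m\,\mathbb E[q\bar f].$$

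By (F2), $q\bar f=q\bar F$, which proves (7).

**Step 3: Saturated pairs have small weight.** Define

$$A_1=(\bar F-\bar f')_+\mathbf 1\{y\notin S\},\qquad A_2=(\bar f-\bar f')_+\mathbf 1\{y\notin S\},\qquad a_i=\min\{1,A_i\}.$$

Then $A_1\le A_2\le\ell$. Suppose $A_2>0$. Projection is monotone and 1-Lipschitz, so (F2) gives

$$0<A_2\le f-f'\le\xi-\xi'=(r-r')-(s-s').$$

Lemma A.1 now yields

$$e^{-d}a_i^2\le54h^2\qquad(i=1,2).\tag{8}$$

Since $s-s'<r-r'$, there are three possible positions for the interval.

1. **$d=0$.** We use only the uniform bounds on $u,v,w,g$.
2. **$d=s-s'>0$.** Since $y\notin S$, we have $v'\le e^{s'/\beta}=ve^{-d/\beta}\le2Ce^{-d/\beta}$. Also $\max r-r'\ge r-r'\ge d$. As $\beta\le1$, it follows that $g'\le3Ce^{-d}$.
3. **$d=r'-r>0$.** The inequality $f>f'$ gives $v<v'e^{-d/\beta}\le2Ce^{-d/\beta}$. Also $\max r-r\ge d$, so $w\le2Ce^{-d}$. If in addition $A_1>0$, then $F>f'$, which gives $u<5v'e^{-d/\beta}\le10Ce^{-d/\beta}$.

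In every case, $A_1>0$ implies $ug'\le30C^2e^{-d}$, and $A_2>0$ implies $wv'\le4C^2e^{-d}$. Combining these with (8),

$$Q:=\mathbb E[ug'a_1^2+wv'a_2^2]\lesssim C^2H.\tag{9}$$

**Step 4: Summing over pairs.** By Cauchy–Schwarz,

$$\mathbb E[pg'a_1]\le\sqrt{m\,\mathbb E[p^2/u]\ \mathbb E[ug'a_1^2]},\qquad\mathbb E[wq'a_2]\le\sqrt{m\,\mathbb E[q^2/v]\ \mathbb E[wv'a_2^2]}.\tag{10}$$

Both $p$ and $w$ vanish on $S$. Also $A_i\le a_i+\ell a_i^2$, $p\le u$ and $q\le v$. The right side of (7) is therefore at most $2\sqrt{mVQ}+\ell Q$. By (6) and (9),

$$\mathbb E[(u-v)\bar F]\lesssim\sqrt{VKH}+\ell KH.\tag{11}$$

So far no bound on $\hat r$ has been used.

**Step 5: Choosing $I$ when $\|\hat r\|_\infty\le R$.** Let $t$ be a median of $\xi$ under $\mu$. Take $I=[t-L,t+L]$, and put $D=|\xi-\xi'|\le4R$. For each $y$, we have $D\ge|\xi-t|$ with probability at least $1/2$ over $y'$. Using (F3) and $|u-v|\le2C$,

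$$\mathbb E[(u-v)(F-\bar F)]\le2C\,\mathbb E(|\xi-t|-L)_+\le4C\,\mathbb E(D-L)_+.$$

Both $r-r'$ and $s-s'$ lie in $[-2R,2R]$, so $d\le(2R-D)_+$. When $D>L\ge1$, Lemma A.1 gives

$$D-L\le54h^2\,(D-L)\,e^{(2R-D)_+}.$$

If $D\le2R$, then $(D-L)e^{2R-D}\le e^{2R-L}\le\Lambda$. If $D>2R$, then $D-L\le4R\le2(L+\log\Lambda)\le2L\Lambda$. Thus $\mathbb E[(u-v)(F-\bar F)]\lesssim LKH$.

Combining this with (5) and (11), there is an absolute constant $c$ such that

$$G\le c\sqrt{VKH}-\tfrac\beta2V+cLKH.\tag{12}$$

The first two terms sum to at most $c^2KH/(2\beta)$. Since $V\le2$, they also sum to at most $c\sqrt{2KH}$. Hence $G\lesssim\Psi(H)$.

**Step 6: Choosing $I$ for arbitrary $\hat r$.** It suffices to treat the best comparator with $u\le C$. By the KKT conditions, it has the form $u=\min\{C,e^{(r-b^*)/\beta}\}$; when $C=1$, take $b^*=-R$. Since $\max u\ge1$, we have $b^*\le R$. Therefore

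$$-R-\beta\log(2C)\le F\le\max\{b^*,r-\beta\log C\}+\beta\log5\le R+\beta\log5.$$

Let $I$ be the interval between the two outer bounds. Then $\bar F=F$ and $\ell\lesssim R+\beta\log C$. Now (5) and (11) give (12) with $R+\beta\log C$ in place of $L$. ∎

### B.2 Proof of Theorem 4.2

Take three responses with $\mu=(1/C,\,1/C,\,1-2/C)$. Each has probability at least $1/C$, so $C_{\sf glo}\le C$. For $0<\gamma\le L$, let

$$r_+=(R,\ R-\gamma,\ -R),\qquad r_-=(R-\gamma,\ R,\ -R).$$

These rewards are bounded by $R$ because $L\le2R$. We estimate the quantities $B$ and $\eta$ of Lemma A.3.

**Separation.** Put $\theta=e^{-\gamma/(2\beta)}$ and $t=(C-2)e^{-2R/\beta}$. Then $\pi_+\propto(1,\theta^2,t)$ and $\pi_-\propto(\theta^2,1,t)$. The assumptions on $C$ and $\beta$ give $2R-\beta\log C\ge L$, so $t\le e^{-L/\beta}\le\theta$. Hence

$$\frac1B=1+\frac{(1-\theta)^2}{2\theta+t}\ge\frac{(1+\theta)^2}{4\theta}=\cosh^2\frac\gamma{4\beta}.$$

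Integrating $\tanh z\ge z/(1+z)$ gives $\log\cosh z\ge z^2/(2+2z)$ for $z\ge0$. Therefore

$$\frac{\lambda\beta}2\log\frac1B\ge\frac{\lambda\gamma^2}{32\beta+8\gamma}.\tag{13}$$

**Information.** The first two responses meet with probability $2/C^2$, and the two candidate gaps are then $\pm\gamma$. One of them meets the third response with probability at most $4/C$, and the candidate gaps are then $2R$ and $2R-\gamma$, up to a common sign. Other pairs contribute nothing.

Since $h^2(\gamma,-\gamma)\le\min\{2,\gamma^2/4\}$ and $e^{\gamma-2R}\le e^{L-2R}\le e/\Lambda$, Lemma A.1 bounds the total by

$$\Big(\frac4{C^2}+\frac{16e}{C\Lambda}\Big)\min\{1,\gamma\}^2\le\frac{48}K\min\{1,\gamma\}^2=:\eta.$$

**Choice of parameters.** Let $\tau=kK/(192n)$. Then $\tau\asymp K\epsilon_n$ and $\tau\le K\epsilon_n/100\le1$. Both $(\lambda,\gamma)=(1,\sqrt\tau)$ and $(\lambda,\gamma)=(\tau,L)$ satisfy $n\lambda\eta\le k/4$. By Lemma A.3 and (13), they force expected regret at least

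$$\frac\tau{32\beta+8\sqrt\tau}\qquad\text{and}\qquad\frac{\tau L}{40},$$

respectively. Choose the construction with the larger bound. ∎

### B.3 Proof of Theorem 6.1

We first record a variant of the pairing bound. It holds for every $\beta>0$ when $u\le C$ and $\|\hat r\|_\infty\le R$.

In Appendix B.1, replace the routing weights by $w=\min\{u,v\}\mathbf 1_{S^c}$. Then $g\le v$ and $1/2\le m\le1$. Statements (7), (8) and (10) remain valid. The three cases of Step 3 now give

$$A_1>0\ \Rightarrow\ ug'\le20C^2e^{-d/\beta},\qquad A_2>0\ \Rightarrow\ wv'\le4C^2e^{-d/\beta}.\tag{14}$$

Take $I=[\min\xi,\max\xi]$, which has length at most $4R$. By (F3), $(u-v)F\le(u-v)\bar F$ pointwise. Thus (5) and (7) yield

$$G\le2\,\mathbb E[pg'a_1+wq'a_2]+8RQ-\tfrac\beta2V,\tag{15}$$

where $Q$ is the expectation defined in (9), with the new weights.

**Part 1.** We may assume $\bar C(\pi)<\infty$. At a fixed prompt let $u_0=\pi/\mu$, and define

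$$u=\min\{u_0,C\}+\omega(1-u_0)_+.$$

Choose $\omega\in[0,1]$ so that $\mathbb Eu=1$. This is possible because $\mathbb E(u_0-C)_+\le\mathbb E(u_0-1)_+=\mathbb E(1-u_0)_+$.

Then $u\le C$, and $u$ lies pointwise between $u_0$ and $1$. The convex functions $z\log z-z+1$ and $(z-1)^2$ are minimized at $1$. Hence replacing $u_0$ by $u$ increases neither the KL penalty nor the second moment. The reward falls by at most

$$2R\,\mathbb E(u_0-C)_+\le R\,\mathbb Eu_0^2/(2C).$$

Now apply (15) to $u$. Since $\beta\le1$, (8) and (14) give $Q\lesssim C^2H$. Split the first term of (15) according to $d$.

- On $\{d\le1\}$, use $pg'\le uv'$, $wq'\le uv'$ and $a_i^2\le54e\,h^2$. Since $\mathbb Ev^2\le2C$, Cauchy–Schwarz bounds the contribution by a constant times
$$\sqrt{\mathbb Eu^2\,\mathbb Ev^2\,H}\le\sqrt{2C\,\mathbb Eu_0^2\,H}\le\mathbb Eu_0^2/C+C^2H.$$
- On $\{d>1\}$, we have $e^{-d/\beta}\le e^{1-1/\beta}e^{-d}\le\beta e^{-d}$. Apply (10) to $a_i\mathbf 1\{d>1\}$, together with (8) and (14). The contribution is at most $c\sqrt{V\beta C^2H}\le\frac\beta2V+\frac{c^2}2C^2H$ for an absolute constant $c$.

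The total loss at this prompt is $\lesssim R\,\mathbb Eu_0^2/C+RC^2H$. Averaging over prompts proves the first claim, and (2) gives the second.

**Part 2.** Set $C=(\bar C/\epsilon_n)^{1/3}$. The assumptions imply $3\le C\le e^R$ and $C^2\epsilon_n\le1$. Thus the hypotheses of Theorem 4.2 hold, with $K=C^2$ and $L\ge R$.

Use the construction of Appendix B.2 with $(\lambda,\gamma)=(\tau,L)$. At the zero-reward prompt the optimal policy is $\mu$. Every reward in the class therefore satisfies

$$\bar C(\pi_r)\le1+\tau C\le1+C^3\epsilon_n/100\le\bar C.$$

The expected regret is at least $\tau L/40\gtrsim RC^2\epsilon_n=R\,\bar C^{2/3}\epsilon_n^{1/3}$. ∎

### B.4 Proof of Proposition 6.1

**Part 1.** Since $d\le2R$ and $\beta\ge1$, we have $C^2e^{-d/\beta}\le K_\beta e^{-d}$. By (8) and (14), $Q\lesssim K_\beta H$. Then (10) and (15) give

$$G\le4\sqrt{VQ}-\tfrac\beta2V+8RQ\le(8/\beta+8R)Q\lesssim RK_\beta H.$$

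Average over prompts.

**Part 2.** Apply Lemma A.3 with

$$\mu=(1/C,\ 1-1/C),\qquad r_+=(R,-R),\qquad r_-=(R,1-R).$$

Here $C_{\sf glo}\le C$. By Lemma A.1 we may take $\eta=22e^{-2R}/C$, and hence $\lambda=kCe^{2R}/(88n)\le1$.

Let $t=(C-1)e^{-2R/\beta}\le1$. Then $\pi_+\propto(1,t)$ and $\pi_-\propto(1,te^{1/\beta})$, so

$$B^{-2}=1+\frac{t\,(e^{1/(2\beta)}-1)^2}{(1+te^{1/(2\beta)})^2}\ge1+\frac t{32\beta^2}.$$

The expected regret is therefore at least

$$\frac{\lambda\beta}4\log\Big(1+\frac t{32\beta^2}\Big)\ge\frac{\lambda t}{256\beta}\gtrsim\frac{K_\beta\,\epsilon_n}\beta.\qquad∎$$
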